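\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rbp}{r_{\mathrm{BP}}}

\begin{document}

\title[Max-Cut SDP ranks from edge-disjoint cliques]
      {Ranks of Max-Cut semidefinite optima from edge-disjoint cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bhardwaj and Narayanan proved that, whenever $r\ge1$ and $\binom{r+1}{2}\le n$, the Max-Cut relaxation of some connected unweighted graph of order $n$ has exactly one optimum, and this optimum has rank $r$. We give a simpler proof. Their Kneser graphs are replaced by edge-disjoint unions of triangles and one $K_4$, for which optimality and uniqueness both follow by expanding squared lengths. Rank three uses their wheel, with a shortened argument. The method also settles their question about $2$-connected examples.
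\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A solution of the Max-Cut semidefinite relaxation places a unit vector at each vertex of a graph, and its rank is the dimension of their span. Which ranks can an unweighted graph of given order force? Bhardwaj and Narayanan \cite{BN26} recently found the complete answer. We obtain it here from graphs whose optima can be read off directly.

Let $G$ be a simple graph on $n$ vertices with Laplacian $L$. The relaxation of Goemans and Williamson \cite{GW95} is
\[
  \max\Bigl\{\tfrac14\ip{L}{X}:X\succeq0,\ \diag X=\mathbf 1\Bigr\}.
\]
By results of Barvinok \cite{Bar95} and Pataki \cite{Pat98}, some optimum has rank at most
\[
  \rbp(n):=\max\Bigl\{r:\tbinom{r+1}2\le n\Bigr\}.
\]
We say that $G$ \emph{realizes} $r$ if the relaxation has exactly one optimal matrix and that matrix has rank $r$. The main theorem of \cite{BN26} says that the bound above is the only restriction.

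\begin{theorem}[{\cite[Theorem 1.2]{BN26}}]\label{thm:every}
Let $n$ and $r$ be positive integers with $\binom{r+1}2\le n$. Then some connected unweighted graph on $n$ vertices realizes $r$.
\end{theorem}

The only earlier proof known to us is the one in \cite{BN26}, which uses the Kneser graph $K(r+1,2)$ for $r\ge4$. It computes the spectrum of this graph and the projector onto its top Laplacian eigenspace, applies the eigenvalue bound, and parametrises the optimal face. Uniqueness then comes from showing that $\binom{r+1}2$ rank-one matrices span a space of symmetric operators, as in the extremality criterion of \cite{GPW90,LT94}.

A different choice of graph removes all of these steps. A clique contributes most to the objective when its vectors sum to zero. We start with $r$ vertices and add $\binom r2$ edge-disjoint cliques, each containing one new vertex. The zero sum determines the new vector, and its unit length fixes one of the $\binom r2$ inner products among the first $r$ vectors. This takes exactly $r+\binom r2=\binom{r+1}2$ vertices. We need only choose the cliques so that the resulting inner products belong to linearly independent vectors.

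The zero-sum principle is not new. Laurent and Poljak \cite{LP95} study objectives consisting of a single square, and Bhardwaj \cite[Section 3]{Bha26} uses edge-disjoint copies of $K_6$ in the same way as we use cliques, to prove that recognizing exactness is NP-hard. Taking $r$ basis vectors and one further vector for each pair is also a familiar way to produce extreme correlation matrices; see \cite{LT94,ELV14}. Our contribution is an arrangement of cliques that achieves this count with unit edge weights. The remaining ingredients follow \cite{BN26}: the graphs $K_1$, $K_3$ and the six-vertex wheel for $r\le3$, and the addition of leaves, an instance of the vertex sums of Hong, Lee and Wei \cite{HLW21}. Every step is proved below, and no cited result is used in the proof.

Section~\ref{sec:prelim} contains the single lemma that we need. Sections~\ref{sec:cliques} and~\ref{sec:rank3} treat $r\ge4$ and $r=3$, and Section~\ref{sec:proofs} deduces Theorem~\ref{thm:every}. Section~\ref{sec:two}, which is not part of that proof, answers the question of \cite[Section 5]{BN26} on $2$-connected graphs.

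\section{Optimal representations}\label{sec:prelim}

A \emph{representation} of $G$ assigns to each vertex $i$ a unit vector $v_i$ in a Euclidean space of any dimension. The feasible matrices are the Gram matrices of representations, and the objective equals $\frac12(|E(G)|-\Phi_G)$, where
\[
  \Phi_G=\sum_{ij\in E(G)}\ip{v_i}{v_j}.
\]
So a representation is optimal exactly when it minimizes $\Phi_G$.

\begin{lemma}[Zero sums on cliques]\label{lem:clique}
Let $G$ be the edge-disjoint union of a graph $H$, possibly empty, and cliques $Q_1,\dots,Q_m$. Consider the representations of $G$ that are optimal on $H$ and sum to zero on every $Q_s$. If there is at least one, then these are exactly the optimal representations of $G$.
\end{lemma}

\begin{proof}
Expanding the squares gives
\[
  2\Phi_G=2\Phi_H+\sum_{s=1}^m\Bigl(\Bigl\|\sum_{i\in Q_s}v_i\Bigr\|^2-|Q_s|\Bigr).
\]
By hypothesis, all terms on the right can be minimized at once. Hence the total is minimal exactly when every term is.
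\end{proof}

From now on we use the same letter for a vertex and its vector. Since unit vectors $u,v$ satisfy $\|u+v\|^2=2+2\ip uv$, they extend to a zero-sum triple of unit vectors exactly when $\ip uv=-\frac12$. Thus $K_3$ realizes $2$, by the lemma with a single clique. Clearly $K_1$ realizes $1$.

\section{The clique construction}\label{sec:cliques}

Putting a triangle on every pair of $r$ vertices would demand $r$ unit vectors with all inner products $-\frac12$, and these do not exist for $r\ge4$. We therefore set aside two vertices $a,b$ and call the others $w_i$. The triangle responsible for the pair $w_i,w_j$ will be placed on the shifted vectors $-a-w_i$ and $-b-w_j$.

Fix $r\ge4$ and put $k=r-2\ge2$. Let $G_r$ be the union of the cliques
\[
\begin{gathered}
  \{a,w_i,p_i\},\quad \{b,w_i,q_i\}\qquad(1\le i\le k),\\
  \{p_i,q_j,c_{ij}\}\qquad(1\le i<j\le k),\\
  \{a,b,c_{12},z\},
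\end{gathered}
\]
where different symbols denote different vertices. This graph is connected and has $3+3k+\binom k2=\binom{r+1}2$ vertices. No two of the listed cliques share more than one vertex, so they are edge-disjoint.

\begin{theorem}\label{thm:cliques}
For every $r\ge4$, the graph $G_r$ realizes $r$.
\end{theorem}

\begin{proof}
We find all representations that sum to zero on the listed cliques. The zero sums say that
\begin{equation}\label{eq:linear}
\begin{aligned}
  p_i&=-a-w_i, &\qquad q_i&=-b-w_i,\\
  c_{ij}&=a+b+w_i+w_j, & z&=-2a-2b-w_1-w_2.
\end{aligned}
\end{equation}
Let $a,b,w_1,\dots,w_k$ be unit vectors. Then $p_i$ and $q_i$ are unit vectors exactly when $\ip a{w_i}=\ip b{w_i}=-\frac12$. When this holds for all $i$, we have
\[
  \|c_{ij}\|^2=2\ip ab+2\ip{w_i}{w_j},\qquad
  \|z\|^2=2+6\ip ab+\|c_{12}\|^2.
\]
So all the vectors in \eqref{eq:linear} have unit length if and only if
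\begin{equation}\label{eq:gram}
  \ip a{w_i}=\ip b{w_i}=-\tfrac12,\qquad
  \ip ab=-\tfrac13,\qquad
  \ip{w_i}{w_j}=\tfrac56\quad(i\ne j).
\end{equation}
With $e_1,\dots,e_k$ the standard basis of $\R^k$, these equations are satisfied by the following $r$ linearly independent unit vectors in $\R^3\oplus\R^k$:
\[
  a=\tfrac1{\sqrt6}(1,1,2;\,0),\qquad
  b=\tfrac1{\sqrt6}(1,1,-2;\,0),\qquad
  w_i=\tfrac1{\sqrt6}(-1,-2,0;\,e_i).
\]
By Lemma~\ref{lem:clique} with $H$ empty, the optimal representations are exactly those satisfying \eqref{eq:linear} and \eqref{eq:gram}. These equations determine the whole Gram matrix, and the displayed example shows that its rank is $r$.
\end{proof}

\begin{remark}
The graph $G_r$ has $3\binom r2+3$ edges, so its average degree is below six. By comparison, $K(r+1,2)$ has degree $\binom{r-1}2$.
\end{remark}

\section{The wheel}\label{sec:rank3}

The construction needs the vertex $c_{12}$, so it does not cover $r=3$. For that rank we keep the graph and the Fourier idea of \cite[Theorem 4.1]{BN26}. Translating the rim vectors takes the place of the dual slack matrix used there, and one expansion gives both existence and uniqueness.

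\begin{theorem}\label{thm:rank3}
The wheel $W$, with a hub $h$ joined to every vertex of a cycle $(v_j)_{j\in\Z/5\Z}$, realizes $3$.
\end{theorem}

\begin{proof}
Put $\theta_j=4\pi j/5$ and $\varphi=-2\cos(4\pi/5)>0$. As functions of $j$,
\begin{equation}\label{eq:fourier}
  1,\quad\cos\theta_j,\quad\sin\theta_j,\quad\cos2\theta_j,\quad\sin2\theta_j
\end{equation}
form the real Fourier basis of $\R^5$. They are eigenvectors of the adjacency matrix $A$ of the five-cycle, with eigenvalues $2$, $-\varphi$, $-\varphi$, $2\cos(2\pi/5)$, $2\cos(2\pi/5)$. Hence $A+\varphi I$ is positive semidefinite, with kernel spanned by $\cos\theta_j$ and $\sin\theta_j$.

Given a representation, put $t=1/(2+\varphi)$ and $y_j=v_j+th$. Expanding, and applying $A+\varphi I\succeq0$ in each coordinate, we get
\[
  2\Phi_W+5\varphi+5t=\sum_j\bigl(2\ip{y_j}{y_{j+1}}+\varphi\|y_j\|^2\bigr)\ge0.
\]
Equality holds exactly when there are vectors $f,g$ with
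\begin{equation}\label{eq:rim}
  v_j=f\cos\theta_j+g\sin\theta_j-th\qquad\text{for all }j.
\end{equation}
For a unit vector $h$ and arbitrary $f,g$, the vectors \eqref{eq:rim} satisfy
\[
\begin{aligned}
  \|v_j\|^2={}&t^2+\tfrac12\bigl(\|f\|^2+\|g\|^2\bigr)
   -2t\ip hf\cos\theta_j-2t\ip hg\sin\theta_j\\
   &+\tfrac12\bigl(\|f\|^2-\|g\|^2\bigr)\cos2\theta_j+\ip fg\sin2\theta_j.
\end{aligned}
\]
Because \eqref{eq:fourier} is a basis, they all have unit length if and only if $f,g,h$ are pairwise orthogonal and $\|f\|^2=\|g\|^2=1-t^2$. As $0<t<1$, such triples exist and are linearly independent. So equality is attainable, and all optimal representations have the same Gram matrix. Each has the same span as $f,g,h$, so the rank is three.
\end{proof}

\section{Every rank at every order}\label{sec:proofs}

It remains to increase the number of vertices, which we do with cliques of size two.

\begin{proof}[Proof of Theorem~\ref{thm:every}]
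According as $r=1$, $r=2$, $r=3$ or $r\ge4$, take $K_1$, $K_3$, $W$ or $G_r$. This is a connected graph of order $\binom{r+1}2$ that realizes $r$.

Now suppose that $H$ realizes $r$, and join a new vertex $\ell$ to one vertex $u$ of $H$. By Lemma~\ref{lem:clique} with the clique $\{u,\ell\}$, the optimal representations of the new graph are those of $H$ extended by $\ell=-u$. Hence the new graph also realizes $r$. Repeat until there are $n$ vertices.
\end{proof}

\section{Two-connected graphs}\label{sec:two}

Bhardwaj and Narayanan \cite[Section 5]{BN26} ask whether a $2$-connected graph can realize $\rbp(n)$ at each order $n\ge3$. Using triangles in place of leaves, we find that there is just one exception.

\begin{theorem}\label{thm:two}
For $n\ge3$, some $2$-connected unweighted graph on $n$ vertices realizes $\rbp(n)$ if and only if $n\ne4$.
\end{theorem}

\begin{proof}
Suppose that a $2$-connected graph realizes $r$, and that two nonadjacent vertices $u,v$ have inner product $-\frac12$ at the optimum. To \emph{cap} this pair, add a new vertex $y$ and the triangle $\{u,v,y\}$. The result is $2$-connected, and by Lemma~\ref{lem:clique} it realizes $r$, with $y=-u-v$.

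Let $n\ge10$, so that $r=\rbp(n)\ge4$. The graph $G_r$ is $2$-connected: starting from $\{a,b,c_{12},z\}$ and adding the $w_i$, the $p_i$, the $q_i$ and the other $c_{ij}$ in turn, each vertex has at least two earlier neighbours. It suffices to show that we can cap indefinitely. Let $T=\{p_1,q_2,c_{12}\}$, and first cap $p_2,q_1$. The new vertex $y$ has the same vector as $c_{12}$ and no neighbour in $T$. In general, suppose that the newest vertex $y$ has the same vector as some $x\in T$ and has at most one neighbour in $T$. Choose $x'\in T\setminus\{x\}$ not adjacent to $y$, and cap $y,x'$. The vertex so created has the vector of the third member of $T$, and its only neighbour in $T$ is $x'$. The process therefore continues.

For $n=3$ and $n=6$, take $K_3$ and $W$. For $n=5$, the proof of Theorem~\ref{thm:rank3}, with the hub deleted and $t=0$, shows that the five-cycle realizes $2$.

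For $n=7$, take a four-cycle $u,v,w,u'$ and complete each of the edges $uv$, $vw$, $wu'$ to a triangle with its own new vertex. Treat $uu'$ as a fourth clique. The zero sums determine the three new vectors, and otherwise amount to
\[
  u'=-u,\qquad \ip uv=\ip vw=-\tfrac12,\qquad \ip uw=\tfrac12.
\]
The resulting Gram matrix of $u,v,w$ is positive definite, with leading minors $1,\frac34,\frac12$. So the graph realizes $3$ by Lemma~\ref{lem:clique}. For $n=8$, cap the two vertices of this graph with vectors $-u-v$ and $u-w$. For $n=9$, instead replace $uu'$ by a path with three edges, whose zero sums again give $u'=-u$.

Finally, $\rbp(4)=2$, and the $2$-connected graphs of order four are $C_4$, $K_4$ and $K_4$ minus an edge. The first two have rank-one optima by Lemma~\ref{lem:clique}. In the third, call the nonadjacent vertices $x,y$ and the others $u,v$. Then
\[
  4\Phi+12=\|u+v+2x\|^2+\|u+v+2y\|^2,
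\]
so the rank-one representation $u=v=-x=-y$ is optimal. None of the three graphs realizes $2$.
\end{proof}

The companion question of \cite{BN26}, on regular graphs of all large orders, is not addressed by these constructions.

\end{document}
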